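# Learning Horn Expressions with Existential Quantifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universally quantified function-free Horn expressions with a bounded number of variables per clause are known to be learnable from equivalence and membership queries. We study what happens when quantifiers alternate. Our expressions are conjunctions of rules $\forall \bar x(B\to\exists \bar y\,E)$ over a many-sorted signature. We give a polynomial time algorithm that learns them from interpretations whenever the sorts are ordered so that each existential variable depends only on variables of smaller sorts. Recursion is unrestricted, and the examples do not indicate which objects serve as witnesses. The number of variables per rule, the arity and the number of sorts are constants. It follows that weakly acyclic database dependencies are learnable, given a ranking of bounded depth. The ordering condition is exact: allowing any cycle among the sorts makes the problem as hard as learning DNF. Finally, if one-way functions exist then the class that we learn from interpretations cannot be learned in polynomial time from entailment.

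**Keywords:** computational learning theory, Horn expressions, quantifier alternation, tuple-generating dependencies, direct products

## 1. Introduction

This paper is concerned with exact learning (Angluin, 1988) of Horn expressions that use both universal and existential quantifiers. Propositional Horn expressions can be learned in polynomial time whether the examples are interpretations (Angluin, Frazier, & Pitt, 1992) or entailed clauses (Frazier & Pitt, 1993). Khardon (1999a) lifted both results to universally quantified function-free expressions with a bounded number of variables per clause, and asked whether alternation of quantifiers can be allowed.

The question matters because many uses of Horn logic need rules that assert the existence of an object. An example is

$$
\begin{aligned}
&[\forall x,x'\ (\mathit{flight}(x,x')\to\exists y\,(\mathit{serves}(y,x,x')\wedge \mathit{licensed}(y)))]\\
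\wedge\ &[\forall x,x',x'',y\ (\mathit{serves}(y,x,x')\wedge \mathit{serves}(y,x',x'')\to \mathit{flight}(x,x''))].
\end{aligned}\tag{1}
$$

Such rules are called tuple-generating dependencies in database theory and existential rules in knowledge representation. They are the standard language for schema mappings (Fagin et al., 2005).

Earlier work covers several neighbouring classes. The universal case was extended to clauses with restricted function symbols (Khardon, 1999b; Arias & Khardon, 2002). There the object whose existence is asserted is named by a term. Among schema mappings, which are not recursive, learnability is known for rules without existential quantifiers (ten Cate, Dalmau, & Kolaitis, 2013) and for suitably acyclic rules with one atom in the antecedent (ten Cate & Dalmau, 2021). Konev et al. (2018) give positive and negative results on learning description logic ontologies, whose rules are tree-shaped, from entailment. Abouzied et al. (2013) learn restricted quantified Horn queries from membership queries alone. Several of these results allow an unbounded number of variables, and in this respect they are stronger than ours. None of them covers recursive rules with arbitrary conjunctions on both sides.

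We show that such rules are learnable from interpretations provided that they are *stratified*. This means that the objects are divided into ordered sorts, and a rule may demand a new object only for a tuple of objects of smaller sorts. In Eq. (1) the first sort consists of cities and the second of carriers. Conditions of this kind are used to obtain decidability in verification (Abadi, Rabinovich, & Sagiv, 2010; Padon et al., 2017). They place no restriction on universal clauses, so the class contains all function-free Horn expressions.

Our main result, Theorem 1, is a deterministic algorithm that is polynomial in the number of predicates, the number of rules and the size of the counter examples. The degree of the polynomial depends on the number of variables per rule, the arity and the number of sorts. The hypotheses are stratified expressions with a larger, but constant, number of variables per rule. Corollary 2 transfers the result to weakly acyclic dependencies with equality.

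The obstacle is that existential quantifiers destroy the two properties behind the algorithms for universal expressions. Models are no longer closed under deleting objects, nor under intersection. Both difficulties disappear if every example comes with Skolem functions, but choosing these seems to require knowing the target. Our algorithm learns how to choose them. Each time its current choice fails it extracts a certificate of failure, and a second learning procedure uses the certificate to improve the choice.

We also show that the result cannot be extended in three natural directions, under cryptographic assumptions and whatever hypotheses are used.

- If any cycle among the sorts is allowed, the problem is as hard as learning DNF (Theorem 2).
- The same holds if implications may appear under an existential quantifier (Theorem 3).
- Stratified expressions are not learnable from entailment (Theorem 4). Thus the two notions of example, which give the same result in the universal case, are separated.

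Section 2 contains the definitions and Section 3 illustrates the difficulties. Section 4 develops the algorithm, Section 5 applies it to database dependencies, and Section 6 proves the hardness results. Section 7 lists some open questions.

## 2. Preliminaries

### 2.1. Existential Horn expressions

A signature consists of sorts $1,\dots,d$ and a set $P$ of predicates of arity at most $a$, with a sort for each argument. Arity 0 is allowed. Every variable has a sort. There are no function symbols, and until Section 5 there is no equality. We identify a conjunction of atoms with the set of its atoms.

**Definition 1.** A *rule* is a sentence $\forall\bar x(B\to\exists\bar y\,E)$, where the *antecedent* $B$ is a set of atoms over $\bar x$ and the *consequent* $E$ is a set of atoms over $\bar x,\bar y$. We also allow $E=\mathtt{False}$, with $\bar y$ empty. The *frontier* of the rule is the set of variables of $\bar x$ that occur in $E$.

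**Definition 2.** A rule is *stratified* if each frontier variable has a smaller sort than each existential variable. The class $\mathcal E^k(P)$ consists of the conjunctions of stratified rules with at most $k$ variables each.

### 2.2. Examples

An *interpretation* $I$ has a finite non-empty set of objects of each sort, and a set of true atoms which we also denote by $I$. All maps in this paper preserve sorts, and are applied to atoms argument by argument.

We use three operations. A *restriction* of $I$ is obtained by deleting some objects and the atoms that mention them. The objects of the *direct product* $I\times J$ are the pairs of objects of equal sort, and an atom is true in it if both its projections are true. For a map $\iota$ from a set $D$ into $I$, the *pull-back* $\iota^{-1}(I)$ has the objects $D$ and the atoms $A$ such that $\iota(A)\in I$. The following facts are standard (Chang & Keisler, 1990) and immediate from the definitions.

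**Lemma 1.**
1. *A rule that is true in $I$ and in $J$ is true in $I\times J$.*
2. *A rule that is true in $I$ remains true in a restriction, if no deleted object has the sort of one of its existential variables.*
3. *The pull-back $\iota^{-1}(I)$ satisfies the same rules as the restriction of $I$ to the image of $\iota$.*

### 2.3. The learning model

A target $T\in\mathcal E^k(P)$ with $m$ rules is hidden from the learner, who knows the signature and $k$. An interpretation is *positive* if it satisfies $T$ and *negative* otherwise. A membership query (MQ) asks whether an interpretation is positive. An equivalence query (EQ) presents a hypothesis $H$. The answer is an interpretation on which $H$ and $T$ disagree, or "yes" if there is none.¹

We treat $k$, $a$ and $d$ as constants. An algorithm runs in polynomial time if, at every moment, the time used is polynomial in $|P|$, $m$ and the number $n$ of objects in the largest counter example received so far.

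### 2.4. Patterns

Fix a set $X$ with $k$ variables of each sort, and assume that the rules of $T$ are written over $X$. Let $X_{<\ell}$ be the set of variables of sort less than $\ell$. A *pattern* is a set of atoms over $X$. It has at most $\alpha=|P|k^a$ elements. The *type* of a map $\theta:X\to I$ is the pattern

$$\mathrm{tp}(I,\theta)=\{A\mid \theta(A)\in I\}.$$

Given $g:X_{<\ell}\to I$, we say that $\theta$ *realises the pattern $q$ over $g$* if $\theta$ extends $g$ and $\theta(q)\subseteq I$. We say that $I$ *falsifies a rule at $\theta$* if $\theta(B)\subseteq I$ and no $\theta'$ agreeing with $\theta$ on the frontier has $\theta'(E)\subseteq I$. The last inclusion is taken to fail when $E=\mathtt{False}$.

## 3. Some illustrative examples

This section is informal. Let $x$ have sort 1, let $y$ have sort 2, and let the target be

$$\forall x\,(p_1(x)\to\exists y\,(r(x,y)\wedge p_2(y))).$$

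The interpretations

$$
\begin{aligned}
I_1&=\{p_1(1),\ r(1,b),\ r(1,c),\ p_2(b),\ p_3(b)\},\\
I_2&=\{p_1(1),\ r(1,b),\ r(1,c),\ p_2(c),\ p_4(c)\}
\end{aligned}
$$

are positive. Their intersection is negative, and so is the result of deleting $b$ from $I_1$. Therefore, when a learner shrinks or intersects examples and is told that the result is negative, the violation may be one that it has just created.

Suppose that the learner knew the pattern $r(x,y)\wedge p_2(y)$. It could pick a witness for this pattern in each example and give all these witnesses the same name. Then $b$ in $I_1$ would be matched with $c$ in $I_2$, and the intersection would be positive.

There are, however, exponentially many patterns. After seeing $I_1$ the learner may decide to name witnesses for $r(x,y)\wedge p_2(y)\wedge p_3(y)$. This pattern is not realised in $I_2$, so $c$ may receive no name, and then the named part of $I_2$ is negative. We call such an event a *defect*. The product $I_1\times I_2$ contains the witness $(b,c)$, whose type has lost the superfluous atom $p_3$. Thus a defect can be used to improve a pattern.

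With many rules, the learner does not know which stored example should be multiplied with the new one. It must also keep the products small, and match the objects of smaller sorts correctly. These problems are solved in Section 4.2.

## 4. Learning stratified expressions

### 4.1. Names and hulls

The learner maintains sets of patterns $Q_1,\dots,Q_d$. They determine sets of *names* $\Sigma_1\subseteq\dots\subseteq\Sigma_{d+1}=\Sigma$ as follows.

Let $\Sigma_1=X$. A *block of level $\ell$* is a triple $\beta=(\ell,q,\sigma)$ with $q\in Q_\ell$ and $\sigma:X_{<\ell}\to\Sigma_\ell$. For each $x\in X$ of sort at least $\ell$, the block *introduces* a new name $\beta(x)$ of the same sort. For $x\in X_{<\ell}$ put $\beta(x)=\sigma(x)$. The set $\Sigma_{\ell+1}$ consists of $\Sigma_\ell$ and the names introduced by blocks of level $\ell$.

Thus $\Sigma_\ell$ depends only on $Q_1,\dots,Q_{\ell-1}$, and it contains every name of sort less than $\ell$.

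**Definition 3.** A map $\iota:\Sigma_\ell\to I$ is a *Skolem map* if the following holds for every block $\beta=(r,q,\sigma)$ with $r<\ell$: if $q$ is realised in $I$ over $\iota\sigma$, then $\iota\beta$ realises it. A *hull* is an interpretation with objects $\Sigma$ for which the identity is a Skolem map.

Each $\theta:X\to\Sigma$ extends to a substitution $\hat\theta:\Sigma\to\Sigma$. It is defined level by level, by $\hat\theta\beta=\beta'$ where $\beta=(\ell,q,\sigma)$ and $\beta'=(\ell,q,\hat\theta\sigma)$.

**Lemma 2.**
1. *Every map $X\to I$ can be extended to a Skolem map on $\Sigma$, in time polynomial in $|P|$, $|\Sigma|$ and the size of $I$.*
2. *If $\iota,\iota'$ are Skolem maps from $\Sigma_\ell$ into $I,I'$, then $(\iota,\iota')$ is a Skolem map into $I\times I'$. A Skolem map remains one in any restriction containing its image.*
3. *If $\iota:\Sigma\to I$ is a Skolem map, then $\iota^{-1}(I)$ is a hull and every $\iota\hat\theta$ is a Skolem map.*
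4. *The intersection of hulls $s,s'$ is the pull-back of $s\times s'$ along the diagonal map, and is a hull.*

**Proof:** For (1), treat the blocks in order of level. Search for a realisation, and use arbitrary objects if there is none. For (2), a realisation in the product is a pair of realisations in the factors, and a realisation in a restriction of $I$ is one in $I$. For (3), a pattern realised in $\iota^{-1}(I)$ over $\sigma$ is realised in $I$ over $\iota\sigma$. The condition on $\iota\hat\theta$ at $\beta$ is the condition on $\iota$ at $\beta'$. Part (4) follows from (2) and (3). □

Write $M[\iota,r]$ for the restriction of $M$ to the image of $\iota$ together with all objects of sort at least $r$. In particular $M[\iota,1]=M$, and $M[\iota,d+1]$ is the restriction to the image of $\iota$.

**Definition 4.** A *defect* is a triple $(M,\iota,\ell)$ such that $\iota:\Sigma_\ell\to M$ is a Skolem map, $M$ is positive and $M[\iota,\ell]$ is negative.

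By Lemma 1(3), if a positive $M$ has a negative pull-back along a Skolem map $\iota:\Sigma\to M$, then $(M,\iota,d+1)$ is a defect. By Lemma 2(4), two positive hulls with a negative intersection also give a defect.

### 4.2. Repairing a defect

We now give a procedure that changes the sets $Q_\ell$ in response to a defect, and prove that it can be called only polynomially many times.

Fix a level $\ell\le d$. A rule of $T$ is *low* if it has an existential variable of sort at most $\ell$, and *high* otherwise. By stratification, the frontier of a low rule is contained in $X_{<\ell}$.

**Definition 5.** An *$\ell$-structure* is an interpretation $A$ together with a Skolem map $\iota_A:\Sigma_\ell\to A$, such that $A$ satisfies the high rules and every object of sort less than $\ell$ is in the image of $\iota_A$. For $\ell$-structures $A,A'$ let

$$A\otimes A'=(A\times A')[(\iota_A,\iota_{A'}),\ell],$$

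equipped with the map $(\iota_A,\iota_{A'})$.

This operation matches the objects of the sorts below $\ell$ by their names, in the spirit of Khardon's (1999a) pairings, and takes the full product on the other sorts.

For the analysis we describe $\ell$-structures propositionally. An *item* is a pair $(q,\sigma)$, where $q$ is the antecedent or consequent of a low rule and $\sigma:X_{<\ell}\to\Sigma_\ell$. Let $v(A)$ be the set of items $(q,\sigma)$ such that $q$ is realised in $A$ over $\iota_A\sigma$.

Each low rule and each $\sigma$ give a *constraint*. Its *premise* is the item $(B,\sigma)$. Its *alternatives* are the items $(E,\sigma')$ such that $\sigma'$ agrees with $\sigma$ on the frontier. A set of items *violates* the constraint if it contains the premise and none of the alternatives. There are at most

$$V_\ell=m|\Sigma_\ell|^{kd}$$

constraints and at most $2V_\ell$ items. The learner does not know them.

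**Lemma 3.** *Let $A,A'$ be $\ell$-structures.*
1. *$A$ is positive if and only if $v(A)$ violates no constraint.*
2. *$A\otimes A'$ is an $\ell$-structure, and $v(A\otimes A')=v(A)\cap v(A')$.*
3. *If $A,A'$ are positive and $A\otimes A'$ is negative, then $(A\times A',(\iota_A,\iota_{A'}),\ell)$ is a defect.*

**Proof:** Every map $X_{<\ell}\to A$ has the form $\iota_A\sigma$. Hence the constraints express exactly that the low rules hold, which gives (1).

For (2), the high rules hold in $A\otimes A'$ by Lemma 1(1,2), and the map is a Skolem map by Lemma 2(2). Two realisations of an item, in $A$ and in $A'$, pair to a realisation in $A\times A'$. Its values on $X_{<\ell}$ are given by $(\iota_A,\iota_{A'})\sigma$, so it lies in $A\otimes A'$. Conversely, a realisation in $A\otimes A'$ projects to both factors.

Part (3) follows from Lemma 1(1). □

For each level the learner keeps a list $L_\ell$ of positive $\ell$-structures, initially empty. At all times

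$$Q_\ell=\{\mathrm{tp}(A,\theta)\mid A\in L_\ell,\ \theta:X\to A\}.\tag{2}$$

The lists are changed only by the procedure in Table 1. All its tests are membership queries. Taking a product and then minimising it is a familiar step (Frazier & Pitt, 1996; ten Cate et al., 2013). Here the stored structure is positive, and its minimisation is guided by a product with a negative one.

*Table 1.* The procedure Repair, applied to a defect $(M,\iota,\ell_0)$.

> 1. Find $\ell<\ell_0$ such that $G=M[\iota,\ell]$ is positive and $N=M[\iota,\ell+1]$ is negative. Equip both with the restriction of $\iota$ to $\Sigma_\ell$. Let $L_\ell=(M_1,M_2,\dots)$.
> 2. Let $i$ be the least index such that $N\otimes M_i$ is negative, and let $F=M_i\otimes G$. If there is no such index, let $i=|L_\ell|+1$ and $F=G$.
> 3. If $F$ is negative, call Repair on the defect that Lemma 3(3) gives for $M_i$ and $G$, and return.
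> 4. While $F$ has an object $e$ outside the image of $\iota_F$ such that $F-e$ is positive and $N\otimes(F-e)$ is negative, delete $e$ from $F$.
> 5. If $(N\otimes M_h)\otimes F$ is negative for some $h<i$, call Repair on the defect that Lemma 3(3) gives for $N\otimes M_h$ and $F$, and return.
> 6. Put $F$ in position $i$ of $L_\ell$. Empty the lists $L_r$ with $r>\ell$, and recompute the patterns and names.

**Lemma 4.** *The procedure is well defined, and every call ends with exactly one execution of Step 6. At that point $F$ is positive and $N\otimes F$ is negative. Moreover, whenever $q\in Q_\ell$ is realised in $G$ over $\iota\sigma$, it is realised in $N$ over $\iota\sigma$.*

**Proof:** The level $\ell$ exists because $M[\iota,1]$ is positive and $M[\iota,\ell_0]$ is negative. The objects of sort less than $\ell$ in $G$ and $N$ are images of names of these sorts, and such names lie in $\Sigma_\ell$. Since $N$ is obtained from $G$ by deleting objects of sort $\ell$, it satisfies the high rules. Hence $G$ and $N$ are $\ell$-structures, and $v(N)\subseteq v(G)$.

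After Step 2, the set $v(N\otimes F)$ therefore equals $v(N\otimes M_i)$ or $v(N)$. So $N\otimes F$ is negative, and Step 4 preserves this. In Step 5 the structure $N\otimes M_h$ is positive by the choice of $i$, so Lemma 3(3) applies. Each recursive call has a smaller last argument, and the recursion ends.

For the last claim, $\ell<\ell_0$ implies that $\iota$ satisfies the Skolem condition at the block $\beta=(\ell,q,\sigma)$. The realisation $\iota\beta$ lies in the image of $\iota$, which is contained in $N$. □

We call an execution of Step 6 an *update at level $\ell$*. The next three lemmas concern a period with no update at a level below $\ell$. In such a period $\Sigma_\ell$, the items and the constraints are fixed. By Lemma 3(2), the set $v(M_i)$ can only shrink when $M_i$ is replaced.

**Lemma 5.** *The list $L_\ell$ has at most $V_\ell$ elements.*

**Proof:** Whenever position $i$ is written, choose a constraint $c_i$ violated by $v(N)\cap v(F)$. Its premise is in $v(M_i)$ for the new $M_i$.

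Let $h<i$. If this premise were in $v(M_h)$, then $v(N)\cap v(M_h)\cap v(F)$ would violate $c_i$, and Step 5 would have prevented the update. So the premise of $c_i$ is not in $v(M_h)$, and this remains true when $M_h$ is replaced. The premise of $c_h$ is always in $v(M_h)$. Hence the constraints $c_i$ are distinct at all times. □

**Lemma 6.** *Each position of $L_\ell$ is rewritten at most $2V_\ell(\alpha+1)$ times.*

**Proof:** For $u\in v(A)$ let $w_u(A)$ be one plus the largest size of $\mathrm{tp}(A,\theta)$, over all $\theta$ realising $u$. For other items let $w_u(A)=0$. Then $\sum_u w_u(A)\le 2V_\ell(\alpha+1)$. The type of a pair of maps into a product is the intersection of their types. So no $w_u$ increases when we pass from $M_i$ to $M_i\otimes G$, or when objects are deleted. It suffices to find one that decreases.

Take a constraint violated by $v(N)\cap v(M_i)$. Since $v(N)\subseteq v(G)$, its premise is in $v(M_i\otimes G)$. The structure $M_i\otimes G$ passed Step 3, so it is positive, and some alternative $u=(E,\sigma)$ is in $v(M_i)\cap v(G)$. As the constraint is violated by $v(N)\cap v(M_i)$, we have $u\notin v(N)$.

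Let $(\theta_1,\theta_2)$ be any realisation of $u$ in $M_i\otimes G$, and put $q=\mathrm{tp}(M_i,\theta_1)$. Then $E\subseteq q$, and $q\in Q_\ell$ by Eq. (2). Suppose that $q\subseteq\mathrm{tp}(G,\theta_2)$. By Lemma 4, $q$ is then realised in $N$ over $\iota\sigma$, which gives $u\in v(N)$, a contradiction. Thus the type of $(\theta_1,\theta_2)$ is a proper subset of $q$. This holds for every realisation, so $w_u(M_i\otimes G)<w_u(M_i)$. □

**Lemma 7.** *Let an element of $L_\ell$ have $n_r$ objects of sort $r$. Then*

$$n_r\le|\Sigma_\ell|+kd+mk\,(1+n_1+\dots+n_{r-1})^k .$$

**Proof:** Consider $F$ at the end of Step 4. Take a constraint violated by $v(N)\cap v(F)$, and a realisation $\theta$ of its premise in $F$. Let $e$ be an object of sort $r$ outside the images of $\iota_F$ and $\theta$.

If $F-e$ were positive, it would be an $\ell$-structure and $v(N)\cap v(F-e)$ would violate the same constraint. Then $e$ would have been deleted. Hence $F-e$ is negative while $F$ is positive.

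So there are a rule and an assignment to its frontier for which the consequent can be satisfied in $F$, but only by sending an existential variable to $e$. By stratification this frontier has sorts less than $r$. There are at most $m(1+n_1+\dots+n_{r-1})^k$ such rules and assignments. Each accounts for at most $k$ objects $e$, as one sees by fixing one way of satisfying the consequent. □

**Corollary 1.** *Start with empty lists and call Repair repeatedly, each time on a defect for the current names. Then $|\Sigma|$ is always bounded by a polynomial in $m$, and the number of calls is bounded by a polynomial in $m$ and $|P|$. Each call takes time polynomial in $m$, $|P|$ and the size of its defect.*

**Proof:** We have $|\Sigma_1|=kd$. If $|\Sigma_\ell|$ is bounded by a polynomial in $m$, then by Lemmas 5 and 7 so are the length of $L_\ell$ and the number of objects in its elements. The same then holds for $|Q_\ell|$ and for $|\Sigma_{\ell+1}|\le|\Sigma_\ell|+kd\,|Q_\ell|\,|\Sigma_\ell|^{kd}$.

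By Lemmas 5 and 6 there is a polynomial bound $U_\ell$ on the number of updates at level $\ell$ in a period with no lower update. The total number of updates is therefore less than $\prod_\ell(U_\ell+1)$.

Finally, the recursion has depth at most $d$, and each recursive call multiplies the number of objects by a polynomial in $m$. □

### 4.3. Candidate rules

We next define the rules from which hypotheses are built. For a set $U$ of names, let $\mathrm{dep}(U)$ be the least set of blocks with the following two properties. It contains every block that introduces a name in $U$. With a block $(\ell,q,\sigma)$, it contains every block that introduces a name in the image of $\sigma$. Let $\Delta(U)$ be the union of the sets of atoms $\beta(q)$ over the blocks $\beta=(\ell,q,\sigma)$ in $\mathrm{dep}(U)$. We apply this notation to an atom or a map $\sigma$ by taking $U$ to be its set of arguments or its image.

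For a pattern $t$, the set $\mathit{cands}(t)$ consists of the following rules, in which names are read as variables:

- (i) $t\to\mathtt{False}$;
- (ii) $t\wedge\Delta(\sigma)\to\exists\bar y\,\beta(q)$ for each block $\beta=(\ell,q,\sigma)$, where $\bar y$ lists the names introduced by $\beta$;
- (iii) $t\wedge\Delta(A)\to A$ for each atom $A$ over $\Sigma$.

The universal variables are $X$ and the names introduced by $\mathrm{dep}(\sigma)$ or $\mathrm{dep}(A)$. In (ii) the frontier has sorts less than $\ell$, so all candidates are stratified. Levels strictly decrease along the recursion defining dep. Hence the number of variables in a candidate is at most a constant $K$ that depends only on $k$, $a$ and $d$.

The learner also keeps a set $\mathit{Pos}$ of positive interpretations. A rule is *consistent* if it is true in all of them. A pattern $t$ is *matched* if its rule (i) is not consistent. A block $(\ell,q,\sigma)$ is *forced by $t$* if its rule (ii) is consistent and all blocks in $\mathrm{dep}(\sigma)$ are forced by $t$.

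Let $D_t$ consist of $X$ and the names introduced by forced blocks. If $U\subseteq D_t$, then all blocks in $\mathrm{dep}(U)$ are forced. For matched $t$, the *completion* $C_t$ is the interpretation with objects $D_t$ whose true atoms are those with a consistent rule (iii). Clearly $t\subseteq C_t$.

**Lemma 8.**
1. *If $t$ is matched, and we shrink $t$ or enlarge $\mathit{Pos}$, then $t$ stays matched and $C_t$ can only shrink.*
2. *Let $I$ satisfy the consistent rules of $\mathit{cands}(t)$, and let $\iota:\Sigma\to I$ be a Skolem map with $\iota(t)\subseteq I$. Then $t$ is matched and $\iota(C_t)\subseteq I$.*

**Proof:** Neither change in (1) can make an inconsistent candidate consistent.

In (2), $I$ falsifies rule (i), so $t$ is matched. We show by induction on the level that $\iota\beta(q)\subseteq I$ for every forced block $\beta=(\ell,q,\sigma)$. By induction $\iota$ satisfies the antecedent of rule (ii). So $q$ is realised over $\iota\sigma$, and the Skolem condition gives the claim. The rules (iii) now give $\iota(C_t)\subseteq I$. □

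**Lemma 9.** *If $t$ is matched and $C_t$ is negative, then a defect can be found in polynomial time.*

**Proof:** Consider rule (i), the inconsistent rules (ii) for which $\sigma$ maps into $D_t$, and the inconsistent rules (iii) for which $A$ is over $D_t$. For each of them choose $I\in\mathit{Pos}$ and an assignment to the universal variables that falsifies the rule in $I$. The assignment already satisfies $\beta(q)$ for each block on which it is defined. It can therefore be extended to a Skolem map as in Lemma 2(1).

Let $h_1,\dots,h_j$ be the resulting pull-backs. If one of them is negative we have a defect. If they are all positive but some $h_1\cap\dots\cap h_i$ is negative, the least such $i$ gives two positive hulls with a negative intersection, and again a defect. So assume that the hull $h=h_1\cap\dots\cap h_j$ is positive.

Lemma 8(2) gives $C_t\subseteq h$. By the choice of the assignments we get two properties:

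- (a) the restriction of $h$ to $D_t$ is exactly $C_t$;
- (b) if $(\ell,q,\sigma)$ is a block, $\sigma$ maps into $D_t$, and $q$ is realised in $h$ over $\sigma$, then the block is forced.

Define $\pi:\Sigma\to D_t$ level by level, starting with the identity on $X$. For $\beta=(\ell,q,\sigma)$ put $\beta'=(\ell,q,\pi\sigma)$. A name $\beta(x)$ introduced by $\beta$ is sent to $\beta'(x)$ if $\beta'$ is forced, and to $x$ otherwise. By induction $\pi$ is the identity on $D_t$.

If $q$ is realised in $h$ over $\pi\sigma$, then $\beta'$ is forced by (b), so $\pi\beta=\beta'$. This map realises $q$ because $h$ is a hull. Thus $\pi$ is a Skolem map into $h$ with image $D_t$. By (a), $(h,\pi,d+1)$ is a defect. □

### 4.4. The algorithm

The algorithm is given in Table 2. It works in phases, during which the names are fixed. A phase follows Angluin, Frazier, and Pitt (1992) in keeping an ordered list of negative examples and refining the first one that can be refined. Watching for negative intersections of positive examples is also used by Blum et al. (2023) in the propositional case. Here such an event ends the phase.

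*Table 2.* The algorithm Exist-Horn: learn $\mathcal E^k(P)$ using EQ and MQ.

> 1. Let all lists $L_\ell$ be empty.
> 2. Start a phase: let the list $S=(s_1,s_2,\dots)$ and the set $\mathit{Pos}$ be empty.
> 3. Let $H$ consist of the consistent rules in $\mathit{cands}(\mathrm{tp}(s,\theta))$, for all $s\in S$ and $\theta:X\to\Sigma$. Ask EQ, and stop if the answer is "yes".
> 4. On a positive counter example, add it to $\mathit{Pos}$.
> 5. On a negative counter example $I$:
>    - (A) Find a Skolem map $\iota:\Sigma\to I$ such that $z=\iota^{-1}(I)$ is negative.
>    - (B) Go in order through the indices $i$ with $s_i\not\subseteq z$. If $s_i\cap z$ is positive, add it to $\mathit{Pos}$. Otherwise replace $s_i$ with $s_i\cap z$ and leave the loop.
>    - (C) If nothing was replaced, append $z$ to $S$.
>    - (D) For all $i<j$ and $\theta:X\to\Sigma$, test $C_t$ for $t=\mathrm{tp}(s_i\cap s_j,\theta)$. If some $C_t$ is negative, find a defect by Lemma 9, call Repair, and go to Step 2.
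> 6. Go to Step 3.

Step 5(A) is performed by extending each map $\theta:X\to I$ to a Skolem map and testing the pull-back. One of these tests succeeds, since if $I$ falsifies a rule at $\theta$ then the pull-back falsifies it at the identity. All elements of $S$ are thus negative hulls.

The invariant of the propositional algorithm fails here, because an intersection can falsify a rule that both hulls satisfy. The following invariant replaces it. It also shows that the completions in Step 5(D) are defined.

**Lemma 10.** *At all times, for all $i<j$ and $\theta:X\to\Sigma$, the pattern $t=\mathrm{tp}(s_i\cap s_j,\theta)$ is matched and $\hat\theta(C_t)\subseteq s_j$.*

**Proof:** We first claim that if Step 5(B) goes past position $i$, then the statement holds with $z$ in place of $s_j$. Let $t=\mathrm{tp}(s_i\cap z,\theta)$.

Suppose that $s_i\subseteq z$. Then $t=\mathrm{tp}(s_i,\theta)$, and since $I\models H$, the interpretation $I$ satisfies the consistent rules of $\mathit{cands}(t)$. Lemma 8(2), applied to the Skolem map $\iota\hat\theta$, shows that $t$ is matched and $\hat\theta(C_t)\subseteq z$. Otherwise $s_i\cap z$ has been added to $\mathit{Pos}$, so it satisfies all consistent rules. We then apply Lemma 8(2) to the Skolem map $\hat\theta$ into the hull $s_i\cap z$. This proves the claim.

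We now argue by induction on the changes made. By Lemma 8(1), the statement for a pair $i<j$ is preserved when $\mathit{Pos}$ grows or $s_i$ shrinks. If $z$ is appended in position $j$, the statement is the claim. If $s_j$ is replaced with $s_j\cap z$, then the new pattern is contained in both $\mathrm{tp}(s_i\cap s_j,\theta)$ and $\mathrm{tp}(s_i\cap z,\theta)$. By Lemma 8(1), the inductive assumption and the claim, $\hat\theta$ maps its completion into both $s_j$ and $z$. □

**Lemma 11.** *If all completions tested in Step 5(D) are positive, then $|S|\le m|\Sigma|^{kd}$.*

**Proof:** Otherwise there are $i<j$ such that $s_i$ and $s_j$ falsify the same rule of $T$ at the same $\theta$. For $t=\mathrm{tp}(s_i\cap s_j,\theta)$ we have $B\subseteq t\subseteq C_t$. Since $C_t$ is positive, some $\theta':X\to D_t$ is the identity on the frontier and has $\theta'(E)\subseteq C_t$. By Lemma 10, $\hat\theta\theta'(E)\subseteq s_j$. But $\hat\theta\theta'$ agrees with $\theta$ on the frontier, so $s_j$ does not falsify the rule at $\theta$. □

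**Theorem 1.** *For all constants $k$, $a$ and $d$, the algorithm Exist-Horn learns $\mathcal E^k(P)$ in polynomial time using EQ and MQ. Its hypotheses are in $\mathcal E^K(P)$, where $K$ depends only on $k$, $a$ and $d$.*

**Proof:** By Corollary 1, the number of phases and the size of $\Sigma$ are polynomial. Consider one phase.

By Lemma 11, the list $S$ never has more than $m|\Sigma|^{kd}+1$ elements. Each negative counter example appends a hull or removes an atom from one, and a hull has at most $|P||\Sigma|^a$ atoms. So there are polynomially many negative counter examples, and polynomially many candidate rules are ever generated.

Each positive counter example makes a rule of $H$ inconsistent for the rest of the phase. Hence the number of positive counter examples, and the size of $\mathit{Pos}$, are polynomial too. A rule with $K$ variables can be evaluated by enumeration, so every step takes polynomial time. The algorithm must therefore stop, and it does so only when EQ answers "yes". □

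## 5. Weakly acyclic dependencies

We now consider an ordinary signature with a single sort, and allow equality. A set of *dependencies* consists of rules and of *equality rules* $\forall\bar x(B\to x=x')$. As usual, every universal variable occurs in the antecedent and every existential variable occurs in the consequent.

A *position* is a predicate together with one of its argument places. A *ranking of depth $d$* for a set of dependencies assigns ranks in $\{1,\dots,d\}$ to the positions, subject to the following condition. If a frontier variable $x$ of a rule occurs in the antecedent at a position of rank $r$, then $x$ occurs in the consequent only at positions of rank at least $r$, and existential variables occur only at positions of rank greater than $r$. Equality rules are unrestricted. The sets that have a ranking are the *weakly acyclic* sets of Fagin et al. (2005).

**Corollary 2.** *For all constants $k$, $a$ and $d$, sets of dependencies with at most $k$ variables each are learnable in polynomial time using EQ and MQ, if the learner is given a ranking of depth $d$ for the target. The hypotheses are conjunctions of rules with equality atoms and a constant number of variables.*

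**Proof:** We construct a signature with $d$ sorts. For each predicate $p$ it has a version of $p$ for every choice of argument sorts that do not exceed the ranks of the positions. For each pair of sorts it has a predicate $\approx$. Let $\mathit{Ax}$ consist of stratified rules saying that:

- $\approx$ is an equivalence relation on the set of all objects;
- replacing an argument of a true atom with an equivalent object gives a true atom, whenever the required version of the predicate exists;
- every object of sort $r<d$ has an equivalent object of sort $r+1$.

These rules have at most $\max(3,a+1)$ variables.

Translate $T$ into $T^\sharp$ by replacing $=$ with $\approx$ and assigning sorts as follows. A universal variable gets the least rank of its positions in the antecedent. An existential variable gets the least rank of its positions in the consequent. By the definition of a ranking, all the required versions of predicates exist and $T^\sharp$ is stratified.

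For $A\models\mathit{Ax}$ let $A^\flat$ be the one-sorted quotient by $\approx$. An atom is true in $A^\flat$ if some version of it is true on some representatives. By $\mathit{Ax}$, it is then true on all representatives for which a version exists. If a class fills several positions in true atoms, then it has a representative whose sort is at most the least of their ranks, and hence one of exactly that sort. So assignments satisfying an antecedent, and their extensions satisfying the consequent, can be lifted from $A^\flat$ to $A$. They can clearly be projected from $A$ to $A^\flat$. Therefore $A\models T^\sharp$ if and only if $A^\flat\models T$.

We run Exist-Horn for the target $T^\sharp\wedge\mathit{Ax}$. A membership query on $A$ is answered by checking $\mathit{Ax}$ and asking about $A^\flat$. A hypothesis $H$ is presented as $H^\flat$, obtained by erasing the sorts and reading $\approx$ as equality.

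From a counter example $I$ form $I^\sharp$. It has a copy of the objects of $I$ in each sort, interprets every version of $p$ as $p$, and makes the copies of an object equivalent. Then $I^\sharp\models\mathit{Ax}$, its quotient is isomorphic to $I$, and $I^\sharp\models H$ if and only if $I\models H^\flat$. So $I^\sharp$ is a counter example to $H$. □

In data exchange a ranking is often known in advance. Suppose that arbitrary rules lead from source predicates to target predicates, and that the target predicates are constrained by universal Horn clauses and equality rules. Then we may give rank 1 to the source positions and rank 2 to the target positions.

## 6. Hardness results

In this section a hypothesis may be any classifier that can be evaluated in polynomial time. A class is *DNF-hard* if a polynomial time learner for it, using EQ and MQ, yields one for propositional DNF.

Three known results show that such a learner is unlikely to exist. It would give a PAC learner with membership queries (Angluin, 1988). If there are one-way functions secure against polynomial size circuits, then DNF is predictable with membership queries only if it is predictable without them (Angluin & Kharitonov, 1995). If there are local pseudorandom generators of every polynomial stretch, then DNF is not PAC learnable by any hypothesis class (Daniely & Vardi, 2021, Assumption 2.1 and Theorem 3.1). Under these two assumptions, no DNF-hard class is learnable in polynomial time.

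Let $f$ be a DNF over $\nu$ variables. As is standard, we represent its $2\nu$ literals by predicates $p_1,\bar p_1,\dots,p_\nu,\bar p_\nu$, and read each term of $f$ as a conjunction of these. To prove DNF-hardness it suffices to give:

- a target $T_f$ of polynomial size;
- easily computed interpretations $I_w$, for $w\in\{0,1\}^\nu$, such that $I_w\models T_f$ if and only if $f(w)=0$;
- a way to answer arbitrary membership queries for $T_f$ using membership queries for $f$.

A hypothesis $H$ is then presented as the function that is 1 on $w$ when $H$ rejects $I_w$. A counter example $w$ gives the counter example $I_w$.

### 6.1. Cycles among the sorts

Let $\mathcal G$ be a directed graph on the sorts, possibly with loops. A rule *respects* $\mathcal G$ if there is an edge from the sort of each frontier variable to the sort of each existential variable. This is a variant of the quantifier alternation graph of Padon et al. (2017).

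**Theorem 2.** *Fix $\mathcal G$ and constants $k,a\ge3$. Conjunctions of rules that respect $\mathcal G$ and have at most $k$ variables are learnable in polynomial time if $\mathcal G$ is acyclic, and are DNF-hard otherwise.*

**Proof:** If $\mathcal G$ is acyclic, number the sorts in topological order and apply Theorem 1.

Otherwise fix a cycle. Each sort on it has unary predicates $p_i$, $\bar p_i$ and $u$. It also has a predicate $\mathit{split}(x,y,z)$, in which $y$ and $z$ belong to the next sort on the cycle. For each of these sorts, $T_f$ contains the following rules, for all indices $i$, all literal predicates $p$ and all terms $\tau$ of $f$:

$$
\begin{aligned}
&\forall x\,\exists y,z\ (\mathit{split}(x,y,z)\wedge p_i(y)\wedge\bar p_i(z)),&&(3)\\
&\mathit{split}(x,y,z)\wedge p(x)\to p(y)\wedge p(z),&&(4)\\
&\mathit{split}(x,y,z)\wedge u(y)\wedge u(z)\to u(x),&&(5)\\
&p_i(x)\wedge\bar p_i(x)\to u(x),&&(6)\\
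&\tau(x)\to u(x).&&(7)
\end{aligned}
$$

In $I_w$ each sort has objects 0 and 1. All unary predicates hold of 1. Only the literals true in $w$ hold of 0. The predicate *split* holds of $(1,1,1)$, $(0,0,1)$ and $(0,1,0)$. Rules (3)–(6) are true in $I_w$, and the rules (7) are true exactly when $f(w)=0$.

Consider a membership query on $I$. Rules (3)–(6) do not depend on $f$, so we can check them and assume that they hold. Call an object *complete* if $u$ is false of it and its literals are exactly those of some assignment $w$. We claim that $I$ is negative if and only if $f(w)=1$ for the assignment of some complete object.

One direction is clear. For the other, let an object satisfy a term $\tau$ but not $u$. Apply (3) to it with $i=1$. By (5), $u$ is false of one of the two witnesses, and by (4) this witness inherits all the literals. Continue from this witness with $i=2,\dots,\nu$. The last object satisfies $\tau$, has a literal of every variable, and does not satisfy $u$. By (6) it is complete. This proves the claim, so one query to $f$ per object suffices. □

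The same construction settles two related questions.

**Corollary 3.** *The following are DNF-hard when examples are finite interpretations.*
1. *Universal Horn expressions with unary predicates and unary function symbols, having one variable and at most three distinct terms per clause.*
2. *Sets of dependencies with $k=a=3$ that have a ranking of depth 2, when the ranking is not given.*

**Proof:** Use a single sort. For (1), replace $y$ and $z$ in (3)–(5) by terms $g_i(x)$ and $\bar g_i(x)$, for each $i$. Drop *split* and write each conjunction in a consequent as separate clauses. In $I_w$, let these functions select the witnesses for (3). The rest of the argument is unchanged.

For (2), add unary predicates $e_1,\dots,e_\nu$ and choose a non-empty proper subset $Z$ of them. Add the rules $e(x)\to e'(x)$ for all pairs except those with $e\in Z$ and $e'\notin Z$. In a model, each object then has none of the new predicates, exactly those in $Z$, or all of them.

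In (3), require the predicates outside $Z$ of $x$ in the antecedent, and assert those in $Z$ of $y$ and $z$. In (7), require those in $Z$ of $x$ in the antecedent. A ranking is obtained by giving rank 1 to the new predicates outside $Z$ and rank 2 to all other positions. In $I_w$ all the new predicates hold everywhere.

Answer a membership query with "no" if some object has some but not all of the new predicates. Otherwise check (4)–(6), and apply the previous simulation to the objects that have all of them. This is correct unless an object in the query has exactly the predicates in $Z$.

The simulated run does not depend on $Z$. For large $\nu$, fewer than $2^\nu-2$ sets occur in queries within the learner's time bound. Hence the run is a correct run for some $Z$, and the learner succeeds. □

### 6.2. Implications under an existential quantifier

In model theory a Horn sentence is any quantifier prefix followed by a conjunction of Horn clauses. This is more general than our rules, since the antecedent of a clause may contain existential variables. The additional freedom is already too much when there is no universal quantifier.

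**Theorem 3.** *Conjunctions of sentences $\exists y\,\varphi(y)$, where $\varphi$ is a conjunction of Horn clauses over predicates of arity at most 1, are DNF-hard.*

**Proof:** Let the literal predicates have arity 0, and let $b$, $\bar b$ and $u$ be unary. For each $i$, the target contains $\neg(p_i\wedge\bar p_i)$ and

$$\exists y\,\big((b(y)\leftrightarrow p_i)\wedge(\bar b(y)\leftrightarrow\bar p_i)\wedge u(y)\big).\tag{8}$$

It also contains

$$\exists y\,\Big(\neg b(y)\wedge\neg\bar b(y)\wedge\bigwedge_{\tau}(\tau\to u(y))\Big),\tag{9}$$

where $\tau$ ranges over the terms of $f$. In $I_w$ the literal predicates follow $w$, and there are three objects, with predicates $\{b,u\}$, $\{\bar b,u\}$ and $\emptyset$. Only the last can be a witness for (9), and it is one exactly when $f(w)=0$.

Given a query, first check the sentences other than (9). Suppose that they hold. If $p_i$ and $\bar p_i$ are both false for some $i$, then the witness for (8) is a witness for (9), and the answer is "yes". Otherwise the literal predicates describe an assignment $w$, and (9) can be evaluated from $f(w)$. □

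### 6.3. Entailment queries

In learning from entailment the examples are rules, and a rule is positive if $T$ implies it. We allow membership queries on rules of any size. Hypotheses need only be efficiently evaluable on rules without variables.

**Theorem 4.** *If one-way functions exist, then $\mathcal E^1(P)$ is not learnable from entailment in polynomial time, even with one sort and arity at most 1.*

**Proof:** One-way functions yield a pseudorandom family of functions $f:\{0,1\}^\nu\to\{0,1\}$ (Goldreich, Goldwasser, & Micali, 1986; Håstad et al., 1999). We hide the computation of $f$ on an object whose type the learner cannot guess.

Take a monotone circuit with inputs $z_1,\bar z_1,\dots,z_\nu,\bar z_\nu$ that computes $f$ when exactly one input in each pair is true. By conjoining $\bigwedge_i(z_i\vee\bar z_i)$ we make it output 0 when both inputs of some pair are false. Pad it so that the number of gates depends only on $\nu$. The signature has 0-ary predicates $z_i$, $\bar z_i$ and $\mathit{out}$. It has unary predicates $p_i$, $\bar p_i$, $c_0,\dots,c_\nu$, and one for each gate.

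The *public* rules are the following, for $1\le i\le\nu$:

- $z_i\wedge\bar z_i\to\mathit{out}$;
- $p_i(y)\wedge\bar p_i(y)\to c_0(y)$;
- $c_{i-1}(y)\wedge p_i(y)\to c_i(y)$ and $c_{i-1}(y)\wedge\bar p_i(y)\to c_i(y)$;
- $c_\nu(y)$ implies $\mathit{out}$ and every unary atom on $y$;
- $\exists y\,Y_i(y)$, where $Y_i$ asserts all unary predicates except $p_i$, $\bar p_i$ and $c_i,\dots,c_\nu$.

For $w\in\{0,1\}^\nu$ let $W(y)$ assert the literal predicates true in $w$. The *secret* rules are $\exists y\,W(y)$, together with the Horn clauses that evaluate the circuit gate by gate on $y$ and derive $\mathit{out}$ from the output gate. Each of these clauses has $W(y)$ added to its antecedent. Call the whole expression $T_{f,w}$.

To decide whether $T_{f,w}$ implies $\forall\bar x(B\to\exists\bar y\,E)$, regard $\bar x$ as objects with atoms $B$. Add an object for each $Y_i$ and a *secret object* for $W$, and close under the universal rules. The result is a model that maps into every model of $T_{f,w}$ in which $B$ is satisfied. So the rule is implied exactly when $\exists\bar y\,E$ holds in it.

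Say that a query *hits* $w$ if the literal predicates asserted of some variable, in $B$ or in $E$, are exactly those of $W$. Consider a query that does not hit $w$.

An object that has all of $W$ and a further literal predicate acquires $c_\nu$, and hence everything, through the public rules. The object for $Y_i$ is closed under these rules and does not satisfy $W$. So the secret rules add atoms only on the secret object, and possibly $\mathit{out}$. If $B$ contains both $z_i$ and $\bar z_i$ for some $i$, then $\mathit{out}$ follows anyway. Otherwise at most one query to $f$ determines whether the circuit derives it.

Suppose that an existential variable of $E$ is sent to the secret object. Its literal predicates form a proper subset of $W$, so for some $i$ they include neither $p_i$ nor $\bar p_i$. Its other predicates are gates. It can therefore be sent to the object for $Y_i$ instead. Hence we can ignore the secret object, and answer the query with at most one query to $f$ and no knowledge of $w$.

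Suppose that a polynomial time learner exists, and let $O$ be an oracle for a Boolean function. Run the learner up to its time bound, answering membership queries as above with $O$ in place of $f$. For an assignment $\xi$, let $R_\xi$ be the rule that derives $\mathit{out}$ from the inputs true in $\xi$. Then $T_{f,w}$ implies $R_\xi$ exactly when $f(\xi)=1$.

Whenever the learner presents or outputs a hypothesis, compare its value on $R_\xi$ with $O(\xi)$ for $\nu$ fresh random assignments $\xi$. Accept if they all agree, and otherwise return a disagreement as a counter example. Reject if the run ends without acceptance.

If $O$ is from the pseudorandom family, then for large $\nu$ some $w$ is never hit. The run is a correct run for $T_{O,w}$, so we accept. If $O$ is a random function, each of the polynomially many comparisons succeeds with exponentially small probability. This contradicts pseudorandomness. □

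## 7. Concluding remarks

The learnability of Horn expressions from interpretations extends to rules with existential consequents and unrestricted recursion, as long as the dependence between sorts is acyclic. Under the assumptions of Section 6, no cycle can be allowed. The proof separates the choice of witnesses from the learning of rules, and bounds the number of times that the first task can interrupt the second.

Theorem 4 shows why interpretations are the right examples here. A positive interpretation must contain its witnesses, although it does not point them out. An entailed rule need not reveal them at all.

Several questions remain. The degree of our polynomial grows quickly with $k$ and $d$, and we have not tried to reduce it. When $d$ is not constant the smallest models can be very large, but an algorithm polynomial in their size is not excluded. We also do not know whether the hypotheses can be limited to $k$ variables per rule.

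## Notes

1. Two stratified expressions that agree on finite interpretations are logically equivalent. Suppose that an infinite model of one falsifies a rule of the other. Start from the falsifying assignment and add witnesses for the first expression, in increasing order of the least existential sort of the rules. This gives a finite restriction with the same two properties.
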